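# Admissible Estimators for Linear Inverse Problems with Trace-Class Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks which estimators of a linear inverse problem are admissible at a fixed noise level. The data are $y=Kx+U$, where $K$ is a known bounded injective operator and $U$ is Gaussian with known trace-class covariance $\Sigma$. The loss is quadratic. If the information operator $K^*\Sigma^{-1}K$ has a sequence of eigenvalues with summable reciprocals and subexponential growth, we show that every estimator with finite risk, linear or not, is inadmissible. This covers the mean function of a Brownian motion, and it makes no exception for posterior means of proper priors. Under a two-sided link condition of order $a\in\mathbb R$ with polynomial spectra, a Sobolev ellipsoid of order $\beta\ge0$ has an admissible estimator if and only if $a+\beta\ge0$. When the range of $K$ lies in that of $\Sigma^{1/2}$, we identify all admissible linear estimators. The ordinary Tikhonov estimator is one of them exactly when $\Sigma$ commutes with $KK^*$. Finally, if the ranges of $K$ and $\Sigma$ meet only at zero, every continuous admissible estimator with finite risk is constant.

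**Key words:** admissibility, Bayesian inverse problems, Gaussian processes, Tikhonov regularization, Stein effect

**JEL code:** C11, C13, C14, C44

## 1 Introduction

Estimators for inverse problems are usually judged by what they do as the noise vanishes. An older requirement applies at every sample size. An estimator should be *admissible*: no competitor should have a risk that is never larger and sometimes smaller. In finite dimension this is one of the standard arguments for a posterior mean. This paper examines what remains of the argument when both the parameter and the data are functions.

We use the framework of Florens and Simoni (2013). Let $\mathcal X$ and $\mathcal Y$ be infinite dimensional separable real Hilbert spaces. We observe

$$y=Kx+U,\qquad x\in\mathcal X,\qquad U\sim\mathcal N(0,\delta\Sigma),\tag{1}$$

where $K:\mathcal X\to\mathcal Y$ is bounded and $\Sigma$ is trace-class, so that $y$ is an element of $\mathcal Y$. Two examples will be followed through the paper.

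**Example 1** (Mean of a random function). The average of $n$ independent Gaussian curves with mean $x$ and covariance $\Sigma$ satisfies (1) with $K=I$ and $\delta=1/n$. The simplest case is $y(t)=x(t)+\sqrt\delta\,B(t)$ on $[0,1]$, with $B$ a Brownian motion. $\square$

**Example 2** (Instrumental regression). Let $Z$ be a regressor and $W$ an instrument with density $f_W$. Smooth the moment condition by an integral operator $\Lambda$. With homoskedastic errors, the Gaussian limit experiment has the form (1) with $Kx=\Lambda\big(f_W\,\mathbf E[x(Z)|W]\big)$ and $\Sigma v=\sigma^2\Lambda(f_W\Lambda^*v)$. $\square$

Florens and Simoni (2013) give $x$ a Gaussian prior with covariance proportional to $\Omega_0$. They prove that the posterior mean is a continuous linear function of $y$ under two range conditions,

$$\text{A.1: }\ \mathcal R(K)\subset\mathcal R(\Sigma^{1/2}),\qquad\qquad\text{A.3: }\ \mathcal R(K\Omega_0^{1/2})\subset\mathcal R(\Sigma).$$

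These conditions serve there to obtain a closed form. We show that they also govern whether there is any admissible estimator, and whether there is a useful continuous one. The first issue is specific to trace-class noise. In the white noise model all sampling distributions are equivalent, whereas in (1) they are equivalent only under A.1.

The asymptotic theory of Bayesian inverse problems is well developed; see Knapik *et al.* (2011), Agapiou *et al.* (2013), Gugushvili *et al.* (2020) and Giordano and Szabó (2027). Less is known at a fixed noise level. In finite dimension, Cohen (1966) characterized the admissible linear estimators of a normal mean, and Brown (1971) related admissibility to recurrence of a diffusion. The closest work to ours is Mandelbaum (1984b). It extends Cohen's theorem to a model equivalent to the Gaussian sequence model with a square-summable mean. Berger and Wolpert (1983) and Privault and Réveillac (2008) improve on the natural estimator of the mean of a Gaussian process, and Tappe (2023) studies unbiased linear estimators in Hilbert space. These papers treat particular estimators or linear ones. For dominated models, the theory of Wald (1950) and Le Cam (1955) shows under standard conditions that every estimator is matched or improved by an admissible one.

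Continuity in the data has been studied separately. For Gaussian and linear conditional expectations, see LaGatta (2013) and Klebanov *et al.* (2021). For general posterior distributions, see Lasanen (2012) and Latz (2020).

**Our contribution.** The first and main contribution is to show that model (1) may have no admissible estimator at all. Suppose that $K^*\Sigma^{-1}K$ has eigenvalues $g_j$ with $\sum_j1/g_j<\infty$ and $\log g_j=o(j)$. Then every Borel estimator with finite risk is dominated by another one (Theorem 1). In Example 1 this holds whenever the eigenvalues of $\Sigma$ decay subexponentially. For Brownian noise, therefore, every improvement on the sample mean can itself be improved, and so can every Bayes estimator with finite risk. The phenomenon persists on compact convex parameter sets. Under a two-sided link condition with polynomial spectra we find the exact Sobolev order at which it stops (Theorem 4). We know of no earlier result of this kind for a Gaussian location model with quadratic loss.

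The second contribution is the list of admissible linear estimators under A.1 (Theorem 2). It extends the theorem of Cohen and Mandelbaum to an ill-posed loss, by classical methods. It shows that the Tikhonov estimator weighted by $\Sigma^{-1}$ is admissible whenever it is well defined, even if its formal prior is not trace-class. The unweighted Tikhonov estimator is admissible only when $\Sigma$ and $KK^*$ commute.

The third contribution concerns stability. Let $\mathcal V=\{x:Kx\in\mathcal R(\Sigma)\}$. We show that a continuous admissible estimator ignores the data in every direction orthogonal to $\mathcal V$ (Theorem 3). The same is true of a continuous posterior mean under any prior with a finite second moment. Under A.1 it follows that such priors, Gaussian or not, can be both nondegenerate and regularizing exactly when $\mathcal V$ is dense. For a generic compact $\Sigma^{-1/2}K$ we have $\mathcal V=\{0\}$, and then every nonconstant continuous estimator is inadmissible.

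Section 2 sets out the model. Section 3 contains the general results, Section 4 treats polynomial spectra and Section 5 concludes. Proofs are in the Appendix.

## 2 The Model

Throughout, $K$ is bounded and injective, and $\Sigma$ is self-adjoint, positive, injective and trace-class. Both are known. Since $\delta$ is fixed, we absorb it in $\Sigma$ and write $P^x=\mathcal N(Kx,\Sigma)$.

An *estimator* is a Borel map $\hat x:\mathcal Y\to\mathcal X$. Its risk is $r(\hat x,x)=\mathbf E_x\|\hat x(y)-x\|^2$.

**Definition 1.** *An estimator $\tilde x$ dominates $\hat x$ on $\Theta\subset\mathcal X$ if $r(\tilde x,x)\le r(\hat x,x)$ for all $x\in\Theta$, with strict inequality for some $x\in\Theta$. An estimator is admissible on $\Theta$ if its risk is finite on $\Theta$ and no estimator dominates it there. When $\Theta$ is not mentioned, $\Theta=\mathcal X$.*

**Remark 2.1.** If $\Theta$ is bounded, closed and convex, the finiteness requirement costs nothing. An estimator whose risk is infinite somewhere on $\Theta$ is dominated by its projection onto $\Theta$. $\square$

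### 2.1 Notation

We write $\mathcal R(\cdot)$ and $\mathcal D(\cdot)$ for range and domain, and $|\cdot|$ for the Euclidean norm. The eigenvalues and eigenvectors of $\Sigma$ are $(\lambda_j,\varphi_j)$, in decreasing order. We set

$$T=\Sigma^{-1/2}K,\qquad\mathcal D(T)=\{x:Kx\in\mathcal R(\Sigma^{1/2})\},\qquad\mathcal V=\{x:Kx\in\mathcal R(\Sigma)\}.$$

The operator $T$ is closed. When it is densely defined, $T^*T$ is the information operator $K^*\Sigma^{-1}K$. By the Cameron–Martin theorem, $P^x$ and $P^{x'}$ are equivalent if $x-x'\in\mathcal D(T)$ and singular otherwise.

### 2.2 Main assumptions

We keep the labels of Florens and Simoni (2013) for their conditions.

**Assumption A.1.** $\mathcal R(K)\subset\mathcal R(\Sigma^{1/2})$.

By the closed graph theorem, A.1 says that $T$ is bounded. The next assumption describes the opposite situation.

**Assumption S.** *$T$ is densely defined, and $T^*T$ has orthonormal eigenvectors $e_1,e_2,\dots$ whose eigenvalues satisfy*

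$$\sum_j1/g_j<\infty,\qquad\log g_j=o(j).$$

The $e_j$ need not span $\mathcal X$, and $\Sigma$ need not commute with $KK^*$. If $T^*T$ has eigenvalues growing like a power of their index, a polynomial subsequence satisfies Assumption S.

**Example 1** (*continued*). Here $T^*T=\Sigma^{-1}$, so we may take $g_j=1/\lambda_j$. The first condition holds because $\Sigma$ is trace-class. The second says that $\lambda_j^{1/j}\to1$. $\square$

## 3 Main results

### 3.1 Models without admissible estimators

**Theorem 1.** *Let Assumption S hold. Fix $\bar x\in\mathcal X$ and let $\nu$ be the law of $\bar x+\sum_jg_j^{-1/2}\zeta_je_j$, where the $\zeta_j$ are independent standard normal variables. Let $\hat x$ be any estimator. Then for $\nu$-almost every $x^\circ$ there is an estimator $\tilde x$ such that*

$$r(\tilde x,x)\le r(\hat x,x)\qquad\text{for all }x\in\mathcal X,$$

*with strict inequality at every $x\in x^\circ+\mathcal D(T)$ for which $r(\hat x,x)<\infty$. In particular, no estimator is admissible on $\mathcal X$, or on any Borel set $\Theta$ with $\nu(\Theta)>0$.*

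The proof splits the $e_j$ into blocks of geometrically growing size. In each block, when the data are compatible with $x^\circ$, the estimate is moved towards $x^\circ$. This gains if the truth is close to $x^\circ$ in that block. Otherwise it may lose, but only on an exponentially rare event. We arrange for the loss to be at most a third of the gain or loss at stake in the next block. Each debt is thus passed forward until a block with a gain pays it. If no such block ever comes, the move has probability zero.

The difficulty is that $\hat x$ is arbitrary. It might leave room for a gain in the next block only on the rare event that causes the loss. We therefore move a block only after checking that the next block would also be moved for almost any other value of the current one.

**Remark 3.1.** Take $K=I$ and the prior $\mathcal N(0,\Sigma/\alpha)$. This prior is proper and has full support, and its posterior mean $y/(1+\alpha)$ is linear and continuous. It is nevertheless inadmissible if $\lambda_j^{1/j}\to1$. The textbook proof of admissibility needs either equivalent sampling distributions or continuous risk functions, and neither is available. Any improvement on this estimator must be discontinuous, and can be strict only on a set of prior probability zero. By Theorem 1 that set can be dense. The theorem does not assert that the gain is large. $\square$

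Some restriction on the growth of the $g_j$ is needed.

**Proposition 1.** *Let $K=I$ and suppose that*

$$\liminf_{k\to\infty}\ (\lambda_1\cdots\lambda_k)^{-1/2}\sum_{j>k}\lambda_j=0,$$

*as is the case when $\lambda_j=\exp(-q^j)$ with $q>3/2$. Then $(I+\Sigma)^{-1}y$ is admissible.*

### 3.2 Linear estimators under Assumption A.1

Under A.1, define the whitened observation

$$Y(w)=\sum_j\lambda_j^{-1/2}\langle y,\varphi_j\rangle\langle w,\varphi_j\rangle,\qquad w\in\mathcal Y.$$

Under $P^x$ this is a Gaussian process with mean $\langle w,Tx\rangle$ and covariance $\langle w,w'\rangle$. A *linear estimator* is an estimator of the form

$$HY=\sum_jY(\varphi_j)H\varphi_j,\qquad H:\mathcal Y\to\mathcal X\ \text{ Hilbert–Schmidt}.$$

These are the measurable linear transformations of Mandelbaum (1984a). They include $Ay$ for every bounded $A$, with $H=A\Sigma^{1/2}$.

**Theorem 2.** *Let Assumption A.1 hold and put $S=TH$. The linear estimator $HY$ is admissible if and only if $S$ is self-adjoint, $0\le S\le I$ and $\dim\ker(I-S)\le2$.*

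The competitors in this theorem are all estimators, linear or not. To apply it, take $\alpha>0$ and a bounded self-adjoint $\Omega_0\ge0$, and set

$$H_\alpha=\Omega_0T^*(\alpha I+T\Omega_0T^*)^{-1}.\tag{2}$$

If $\Omega_0$ is trace-class, $H_\alpha Y$ is the posterior mean for the prior $\mathcal N(0,\Omega_0/\alpha)$. In general it is the Tikhonov estimator with weight $\Sigma^{-1}$ and penalty $\alpha\|\Omega_0^{-1/2}x\|^2$.

**Corollary 1.** *Let Assumption A.1 hold.*

*(i) $H_\alpha$ is Hilbert–Schmidt if and only if $T\Omega_0$ is, and then $H_\alpha Y$ is admissible. In that case it agrees almost surely with a bounded linear function of $y$ if and only if $\mathcal R(K\Omega_0)\subset\mathcal R(\Sigma)$.*

*(ii) The ordinary Tikhonov estimator $(\alpha I+K^*K)^{-1}K^*y$ is admissible if and only if $\Sigma$ commutes with $KK^*$. In that case it is the posterior mean of a proper Gaussian prior.*

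The continuity condition in (i) is A.3 with $\Omega_0$ in place of $\Omega_0^{1/2}$.

### 3.3 Admissibility and continuity

A regularization method is expected to be continuous in the data. We now ask whether this is compatible with admissibility. Let $\Pi$ be the orthogonal projection onto $\mathcal V^\perp$, and let

$$\operatorname{osc}(\hat x,y_0)=\limsup_{y\to y_0}\|\hat x(y)-\hat x(y_0)\|.$$

The next theorem uses neither A.1 nor S.

**Theorem 3.** *Let $\hat x$ be admissible on $\Theta$, and let $x\in\Theta$. Then for $P^x$-almost every $y$,*

$$\|\Pi\hat x(y)-\Pi\hat x(y_0)\|\le\operatorname{osc}(\hat x,y_0)\qquad\text{for all }y_0\in\mathcal Y.\tag{3}$$

*If $\hat x$ is a version of the posterior mean for a prior with a finite second moment, then (3) holds for almost every $y$ under the marginal law. In both cases, continuity of $\hat x$ at a single point makes $\Pi\hat x$ almost surely constant.*

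Thus any variation of $\Pi\hat x$ over the whole sample space is matched by a jump of $\hat x$ at every point.

**Corollary 2.** *Under Assumption A.1 the following are equivalent.*

*(i) $\mathcal V$ is dense in $\mathcal X$.*

*(ii) Some injective trace-class covariance $\Omega_0$ satisfies A.3.*

*(iii) Some prior with a finite second moment, not carried by a closed hyperplane, has a version of its posterior mean that is continuous at one point.*

*(iv) Some admissible estimator is continuous and does not take all its values in a closed hyperplane.*

Hyperplanes here may be affine. Condition (i) usually fails.

**Proposition 2.** *Fix $\Sigma$. In the Banach space of compact operators $T:\mathcal X\to\mathcal Y$, those for which $K=\Sigma^{1/2}T$ has $\mathcal V=\{0\}$ form a dense $G_\delta$ set. For each of them, every continuous admissible estimator is constant.*

**Remark 3.2.** Here is an explicit case. Let $Jx(t)=\int_0^tx(s)ds$ on $L^2[0,1]$, and let $\Sigma=JJ^*$ be the Brownian covariance. Take $Kx=J(qJx)$, where $q:[0,1]\to[1,2]$ is continuous and nowhere differentiable. Then $\|Tx\|=\|qJx\|\asymp\|Jx\|$, so A.1 holds and the problem is mildly ill-posed of order one. The equation $Kx=\Sigma v$ reads $qJx=J^*v$. It would make $q$ absolutely continuous on any compact interval where $Jx$ does not vanish. Hence $\mathcal V=\{0\}$. $\square$

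**Example 2** (*continued*). Suppose that $(Z,W)$ has a continuous positive density on $[0,1]^2$ and that $x$ is identified. Let $\Lambda$ have the kernel $\min(w,v)$. Then A.1 holds, and $Kx=\Sigma v$ means $\mathbf E[x(Z)|W=\cdot\,]=\sigma^2\Lambda v$. The right side vanishes at zero, so the conditional density of $Z$ given $W=0$ is orthogonal to $\mathcal V$. For this kernel no injective $\Omega_0$ satisfies A.3. Moreover, every continuous admissible estimator reports the same value of $\mathbf E[x(Z)|W=0]$ whatever the data. $\square$

## 4 Operators with geometric spectra

We now impose the link condition of Florens and Simoni (2013), but allow its exponent to have either sign. Let $L\ge I$ be self-adjoint, with an orthonormal basis of eigenvectors and eigenvalues of order $j$. Write $\mathcal X_\beta(\Gamma)=\{x:\|L^\beta x\|^2\le\Gamma\}$.

**Assumption A.2′.** *For some $a\in\mathbb R$ and $0<\underline m\le\overline m<\infty$, we have $\mathcal D(T)=\mathcal D(L^{-a})$ and*

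$$\underline m\,\|L^{-a}x\|\le\|Tx\|\le\overline m\,\|L^{-a}x\|,\qquad x\in\mathcal D(T).$$

Under this assumption, A.1 holds exactly when $a\ge0$.

**Theorem 4.** *Let Assumption A.2′ hold.*

*(i) An estimator admissible on $\mathcal X$ exists if and only if $a\ge0$.*

*(ii) For $\beta\ge0$ and $\Gamma>0$, an estimator admissible on $\mathcal X_\beta(\Gamma)$ exists if and only if $a+\beta\ge0$. If $a+\beta<0$, every estimator is dominated on $\mathcal X_\beta(\Gamma)$, whether or not its risk is finite.*

*(iii) If $a\ge0$, $s\ge0$ and $\Omega_0=L^{-2s}$, then (2) defines a linear estimator if and only if $2a+4s>1$, and this estimator is admissible.*

The prior in (iii) is proper only for $s>1/2$, so admissibility extends well beyond the Bayesian range. In (ii), the parameter set is compact and convex when $\beta>0$. For $a+\beta<0$, none of its minimax estimators and none of its Bayes estimators is admissible.

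### 4.1 Example 1 (continued)

For Brownian noise, take $L$ proportional to $\Sigma^{-1/2}$. Then $a=-1$, and $\mathcal X_\beta(\Gamma)$ is a Sobolev ellipsoid of order $\beta$. The mean function has an admissible estimator on this ellipsoid if and only if $\beta\ge1$.

Access to the individual curves does not change the conclusion. The residual curves are independent of the average and their law is free of $x$. Integrating them out turns any estimator with finite risk into a function of $y$ whose risk is no larger.

## 5 Conclusion

With trace-class noise, admissibility depends on the position of $\mathcal R(K)$ relative to $\mathcal R(\Sigma^{1/2})$ and $\mathcal R(\Sigma)$. Under the link condition of Section 4, Assumption A.1 is necessary and sufficient for an admissible estimator to exist. Given A.1, a continuous admissible estimator that responds to the data in every direction exists exactly when A.3 can be met by a nondegenerate prior.

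Two questions remain open. In Example 1 our results do not cover noise eigenvalues between the subexponential range of Theorem 1 and the doubly exponential range of Proposition 1. We have also assumed that $K$ and $\Sigma$ are known and that the noise is exactly Gaussian. We do not know what survives when they are estimated.

## Appendix

## A Proofs for Section 3

### A.1 Proof of Theorem 1

*Step 1: coordinates.* The vectors $w_j=Te_j/\sqrt{g_j}$ are orthonormal and satisfy $T^*w_j=\sqrt{g_j}\,e_j$. Since $T$ is the adjoint of $K^*\Sigma^{-1/2}$ and is densely defined, $T^*$ is the closure of $K^*\Sigma^{-1/2}$. We can therefore choose $v_{j,n}\in\mathcal Y$ with

$$\|\Sigma^{1/2}v_{j,n}-w_j\|+\|K^*v_{j,n}-\sqrt{g_j}\,e_j\|\le2^{-n}.$$

Let $\mathcal Y_0$ be the Borel linear subspace on which all the limits $z_j(y)=\lim_n\langle v_{j,n},y\rangle$ exist. It contains $\mathcal R(K)$, and it contains $U$ almost surely. Hence $P^x(\mathcal Y_0)=1$ for every $x$, and we work on $\mathcal Y_0$.

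We have $z_j(Kx)=\sqrt{g_j}\langle e_j,x\rangle$. The variables $z_j(U)$ are independent standard normal and jointly Gaussian with $U$. With $h_j=\Sigma^{1/2}w_j=Ke_j/\sqrt{g_j}$, we have $z_i(h_j)=1\{i=j\}$ and $\operatorname{Cov}(\langle v,U\rangle,z_j(U))=\langle v,h_j\rangle$.

Let $c$ be the constant of Lemma 1 and fix an integer $\kappa\ge1+12/c$. For $k\ge1$, define the block $I_k=\{j:\kappa^k<j\le\kappa^{k+1}\}$, of size $N_k$. Then $6\sum_{i<l}N_i\le cN_l/2$. Let $P_k$ be the orthogonal projection onto the span of $\{e_j:j\in I_k\}$, and put

$$Z_k(y)=(z_j(y))_{j\in I_k},\qquad\theta_k(x)=\big(\sqrt{g_j}\langle e_j,x\rangle\big)_{j\in I_k},\qquad y[k,\zeta]=y+\sum_{j\in I_k}(\zeta_j-z_j(y))h_j .$$

Thus $y[k,\zeta]$ is the observation with its $k$-th block replaced by $\zeta$. By the covariance formula above, under $P^x$:

$$Z_k\sim\mathcal N(\theta_k(x),I)\text{ is independent of }y[k,0],\text{ whose law depends on }x\text{ only through }x-P_kx.\tag{4}$$

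*Step 2: the events on which we move.* Fix $x^\circ$ and write $b_k=\theta_k(x^\circ)$. Define

$$F_k=\Big\{y:\ |Z_k(y)-b_k|^2>\tfrac{33}{32}N_k\ \text{ or }\ |\theta_k(\hat x(y))-b_k|\le\tfrac12\sqrt{N_k}\Big\}.$$

For a nonnegative Borel function $f$, let

$$(M_kf)(y)=2e^{5N_k}\int f(y[k,\zeta])\,\mathcal N(b_k,2I)(d\zeta).$$

Set

$$\Psi_k=\sum_{l\ge k}M_k\cdots M_{l-1}1_{F_l},\qquad G_k=\{\Psi_k<1\},$$

where the term $l=k$ is $1_{F_k}$. Then $\Psi_k=1_{F_k}+M_k\Psi_{k+1}$, so

$$G_k=F_k^c\cap C_k,\qquad C_k=\{M_k\Psi_{k+1}<1\}.\tag{5}$$

The event $C_k$ depends only on $y[k,0]$.

*Step 3: these events occur at $x^\circ$.* Draw $x^\circ$ from $\nu$ and then $y$ from $P^{x^\circ}$. Fix $l\ge k$, and obtain $y^*$ from $y$ by redrawing each block $i=k,\dots,l-1$ from $\mathcal N(b_i,2I)$. By (4) and the product form of $\nu$, the pair $(b_l,Z_l(y^*))$ is independent of $y^*[l,0]$. Also $b_l\sim\mathcal N(\theta_l(\bar x),I)$, and $Z_l(y^*)\sim\mathcal N(b_l,I)$ given $b_l$. Hence, given $y^*$, the vector $b_l$ is Gaussian with covariance $I/2$.

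Lemma 1(i) now gives $\Pr(y^*\in F_l)\le2e^{-cN_l}$. Since $2e^{5N_i}\le e^{6N_i}$,

$$\mathbf E\,\Psi_k\le\sum_{l\ge k}2\exp\Big(6\sum_{i<l}N_i-cN_l\Big)\le2\sum_{l\ge k}e^{-cN_l/2}.$$

The right side is summable in $k$, so $\Psi_k\to0$ almost surely. Therefore $P^{x^\circ}(G_k)\to1$ for $\nu$-almost every $x^\circ$. We fix such an $x^\circ$.

*Step 4: comparing consecutive blocks.* Fix an arbitrary $x\in\mathcal X$. Put $p_k=P^x(G_k)$ and $d_k=|\theta_k(x)-b_k|/\sqrt{N_k}$. Call $k$ *near* if $d_k\le1/4$ and *far* otherwise. We claim that

$$p_k\le2e^{-cd_kN_k}\,p_{k+1}\qquad\text{for every far }k.\tag{6}$$

Condition on $y[k,0]$. Outside $C_k$, the event $G_k$ has conditional probability zero by (5). On $C_k$, let $E=\{\zeta:y[k,\zeta]\in G_{k+1}\}$. Since $1_{G_{k+1}^c}\le\Psi_{k+1}$, the definition of $C_k$ gives

$$\mathcal N(b_k,2I)(E^c)\le\tfrac12e^{-5N_k}.$$

The event $G_k$ requires $|Z_k-b_k|^2\le33N_k/32$, while $G_{k+1}$ is the event $Z_k\in E$. By (4) and Lemma 1(ii), (6) holds conditionally. Integrating proves the claim.

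*Step 5: the new estimator.* Let $\rho_k^2=N_k/(16\max_{j\in I_k}g_j)$. Assumption S gives $\sum_k\rho_k^2<\infty$ and $\rho_{k+1}^2\ge e^{-o(N_k)}$. Choose $k_0$, not depending on $x$, such that for every $k\ge k_0$ we have $\rho_k\le1$, $g_j\ge1$ on $I_k$, and

$$2\big(1+2d\sqrt{N_k}\big)e^{-cdN_k}\le\rho_{k+1}^2/3\qquad\text{for all }d\ge1/4.\tag{7}$$

Consider the ellipsoid

$$\mathcal E_k=\{f\in\mathcal R(P_k):|\theta_k(f)-b_k|\le\sqrt{N_k}/4\}.$$

Let $q_k(y)$ be the projection of $P_k\hat x(y)$ onto $\mathcal E_k$ in the norm of $\mathcal X$. On $G_k\subset F_k^c$ we have $|\theta_k(\hat x)-\theta_k(q_k)|\ge\sqrt{N_k}/4$, and hence $\|P_k\hat x-q_k\|\ge\rho_k$. On $G_k$ let $n_k$ be the unit vector in the direction of $P_k\hat x-q_k$. Define

$$\tilde x=\hat x-\sum_{k\ge k_0}1_{G_k}\,\rho_k\,n_k ,$$

and put $\tilde x=\hat x$ outside $\mathcal Y_0$. The terms are orthogonal, so the series converges and $\tilde x$ is Borel. Moreover,

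$$\|\tilde x-x\|^2-\|\hat x-x\|^2=\sum_{k\ge k_0}1_{G_k}\big(\rho_k^2-2\rho_k\langle n_k,\hat x-x\rangle\big)\le\sum_{k\ge k_0}1_{G_k}\big(-\rho_k^2+2\rho_k\langle n_k,P_kx-q_k\rangle\big).$$

The projection inequality states that $\langle n_k,f-q_k\rangle\le0$ for all $f\in\mathcal E_k$. For near $k$ it applies to $f=P_kx$. For every $k$ it applies to $f=P_kx^\circ$, which gives $\langle n_k,P_kx-q_k\rangle\le\|P_k(x-x^\circ)\|$.

*Step 6: summation.* For $k\ge k_0$, put

$$t_k=\rho_k^2\,p_k\quad\text{if $k$ is near},\qquad t_k=\big(\rho_k^2+2\rho_k\|P_k(x-x^\circ)\|\big)p_k\quad\text{if $k$ is far}.$$

The sum $t=\sum_kt_k$ is finite by the Cauchy–Schwarz inequality. Step 5 gives

$$r(\tilde x,x)\le r(\hat x,x)+\sum_{\rm far}t_k-\sum_{\rm near}t_k .$$

We have $\|P_k(x-x^\circ)\|\le d_k\sqrt{N_k}$. So for far $k$, (6) and (7) yield $t_k\le\rho_{k+1}^2p_{k+1}/3\le t_{k+1}/3$. It follows that $\sum_{\rm far}t_k\le t/3$, and therefore

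$$r(\tilde x,x)\le r(\hat x,x)-t/3 .$$

This proves the weak inequality at every $x$. If $x-x^\circ\in\mathcal D(T)$, then $P^x$ is equivalent to $P^{x^\circ}$. By Step 3, $p_k>0$ for large $k$, so $t>0$. The last assertion of the theorem follows by choosing $x^\circ\in\Theta$. $\square$

The use of a random $x^\circ$ in Step 3 goes back to the argument of Le Cam (1953) that superefficiency occurs only on null sets.

### A.2 Proof of Proposition 1

Let $\hat x=(I+\Sigma)^{-1}y$, and suppose that $r(\tilde x,\cdot)\le r(\hat x,\cdot)$ on $\mathcal X$. Fix $x$ and use the basis $(\varphi_j)$. Let $\pi_k$ be the prior under which the first $k$ coordinates are independent $\mathcal N(0,1)$ and the others equal those of $x$. Let $M$ be its marginal law.

The posterior mean agrees with $\hat x$ in the first $k$ coordinates and with $x$ in the others. The risk of $\hat x$ in coordinate $j$ is at most $\lambda_j(1+\|x\|^2)$. Lemma 2 gives

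$$\int\|\tilde x-\hat x\|^2dM\le4(1+\|x\|^2)\sum_{j>k}\lambda_j .$$

Maximizing the ratio of normal densities in each coordinate gives

$$\frac{dP^x}{dM}\le e^{\|x\|^2/2}\prod_{j\le k}(1+1/\lambda_j)^{1/2}\le e^{(\|x\|^2+\operatorname{tr}\Sigma)/2}(\lambda_1\cdots\lambda_k)^{-1/2}.$$

Letting $k\to\infty$ along a suitable subsequence, we obtain $\mathbf E_x\|\tilde x-\hat x\|^2=0$. As $x$ was arbitrary, the two risks coincide.

For $\lambda_j=\exp(-q^j)$, the quantity in the hypothesis is of order $\exp\{-q^{k+1}(1-\frac1{2(q-1)})\}$. This tends to zero when $q>3/2$. $\square$

### A.3 Proof of Theorem 2

*Necessity.* Write $\theta=Tx$, so that $T(HY)=SY$ estimates $\theta$. Suppose that a $\mathcal Y$-valued statistic $\gamma$ satisfies, for every $x$,

$$0<\mathbf E_x\|\gamma\|^2<\infty,\qquad\mathbf E_x\|SY+\gamma-\theta\|^2\le\mathbf E_x\|SY-\theta\|^2.\tag{8}$$

Then $2\mathbf E_x\langle\gamma,SY-\theta\rangle\le-\mathbf E_x\|\gamma\|^2$. Replacing $HY$ by $HY+\epsilon T^*\gamma$ therefore changes the risk by at most $(\epsilon^2\|T\|^2-\epsilon)\mathbf E_x\|\gamma\|^2$, which is negative for small $\epsilon>0$. This change of loss is the device of Shinozaki (1975). It remains to find $\gamma$ when a condition of the theorem fails, and here we follow Cohen (1966).

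Let $O$ be an orthogonal operator with $O-I$ of finite rank, and take $\gamma=(O-I)(S-I)Y$. The bias $(S-I)\theta$ becomes $O(S-I)\theta$, which has the same norm. Since $(O-I)+(O-I)^*+(O-I)^*(O-I)=0$, the variance changes by $2\operatorname{tr}\{(O-I)(S-I)\}$. Admissibility thus requires this trace to be nonnegative for every such $O$.

Small rotations in both directions in the plane of orthonormal vectors $w,w'$ give $\langle Sw,w'\rangle=\langle w,Sw'\rangle$. The reflection in a unit vector $w$ gives $\langle Sw,w\rangle\le1$. So $S$ is self-adjoint and $S\le I$.

The operator $S$ is Hilbert–Schmidt. If it has a unit eigenvector $w$ with eigenvalue $c<0$, then $\gamma=-cY(w)w$ satisfies (8). If $\ker(I-S)$ contains a three-dimensional subspace, the correction of James and Stein (1961) on that subspace satisfies (8).

*Sufficiency.* Let $(w_i)$ be orthonormal eigenvectors for all the nonzero eigenvalues $c_i$ of $S$. Order them so that $c_i=1$ exactly for $i\le p$, where $p\le2$. Since $T$ is injective, $H$ vanishes on $\ker S$. Put $f_i=Hw_i/c_i$ and $Y_i=Y(w_i)$. Then

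$$Tf_i=w_i,\qquad HY=\sum_ic_iY_if_i .$$

On $\mathbb R^p$ let $h_n(\theta)=\min\{1,(1-\log|\theta|/\log n)_+\}$, as in Brown and Hwang (1982). Because $p\le2$, we have $\int|\nabla h_n|^2\to0$. Let $\phi$ be the standard normal density on $\mathbb R^p$ and let $m_n=h_n^2*\phi$. Then $m_n\ge m_2>0$, and the Cauchy–Schwarz inequality gives

$$\int|\nabla m_n|^2/m_n\le4\int|\nabla h_n|^2 .$$

If $p=0$, these factors are omitted below.

Let $\pi_{n,k}$ be the following finite measure for $x=\sum_{i\le k}\theta_if_i$. The vector $(\theta_1,\dots,\theta_p)$ has density $h_n^2$, and the other $\theta_i$ are independent $\mathcal N(0,c_i/(1-c_i))$. Its posterior mean is

$$\sum_{i\le k}c_iY_if_i+\sum_{i\le p}\frac{\partial_im_n}{m_n}(Y_1,\dots,Y_p)\,f_i .$$

Its marginal measure $M_{n,k}$ satisfies

$$\frac{dM_{n,k}}{dP^0}=\frac{m_n}{\phi}(Y_1,\dots,Y_p)\prod_{p<i\le k}\sqrt{1-c_i}\;e^{c_iY_i^2/2}.$$

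Since $\sum_ic_i^2<\infty$, the product converges $P^0$-almost surely to a positive limit $D$.

Suppose that $r(\tilde x,\cdot)\le r(HY,\cdot)$. By Lemma 2,

$$\int\|\tilde x-HY\|^2dM_{n,k}\le C\int|\nabla h_n|^2+8\Big(\int h_n^2\Big)\sum_{i>k}\|Hw_i\|^2,$$

with $C$ independent of $n$ and $k$. Let $k\to\infty$ and use Fatou's lemma, and then let $n\to\infty$. This gives $\mathbf E_0\big[\|\tilde x-HY\|^2(m_2/\phi)D\big]=0$. So $\tilde x=HY$ almost surely under $P^0$, and by A.1 under every $P^x$. $\square$

### A.4 Proof of Corollary 1

(i) The factor $\alpha I+T\Omega_0T^*$ is boundedly invertible, which gives the first claim. The operator

$$TH_\alpha=T\Omega_0T^*(\alpha I+T\Omega_0T^*)^{-1}$$

is self-adjoint with spectrum in $[0,1)$, so Theorem 2 applies.

The estimator equals $Ay$ almost surely exactly when $H_\alpha=A\Sigma^{1/2}$. By the factorization theorem of Douglas (1966), such a bounded $A$ exists if and only if $\mathcal R(H_\alpha^*)\subset\mathcal R(\Sigma^{1/2})$. Now $H_\alpha^*=T\Omega_0(\alpha I+T^*T\Omega_0)^{-1}$. The inverse exists because $T^*T\Omega_0$ and $T\Omega_0T^*$ have the same nonzero spectrum. Hence $\mathcal R(H_\alpha^*)=\mathcal R(T\Omega_0)$, and the condition becomes $\mathcal R(K\Omega_0)\subset\mathcal R(\Sigma)$.

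(ii) Let $A=(\alpha I+K^*K)^{-1}K^*$ and $F=KA=KK^*(\alpha I+KK^*)^{-1}$. Then $\Sigma^{1/2}S\Sigma^{1/2}=F\Sigma$. So $S$ is self-adjoint if and only if $\Sigma$ commutes with $F$, that is, with $KK^*$. In that case $S=F$ has spectrum in $[0,1)$, and Theorem 2 applies.

In the commuting case, let $K=V|K|$ be the polar decomposition and take $\Omega_0=V^*\Sigma V$, which is trace-class. Then $K\Omega_0=\Sigma K$, and so $A(\alpha\Sigma+K\Omega_0K^*)=\Omega_0K^*$. Under the prior $\mathcal N(0,\Omega_0/\alpha)$ this says that $x-Ay$ is uncorrelated with $y$. Hence $Ay$ is the posterior mean. $\square$

### A.5 Proof of Theorem 3

Let $\mathcal Q$ be a countable dense subset of $\mathcal Y$. In both cases of the theorem, Lemma 3 shows that almost every $y$ satisfies

$$\langle K^*v,\ \hat x(y+\Sigma v)-\hat x(y)\rangle\ge0\qquad\text{for all }v\in\mathcal Q.\tag{9}$$

Fix such a $y$, a point $y_0$, a number $\epsilon>\operatorname{osc}(\hat x,y_0)$ and a unit vector $u\perp\mathcal V$.

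Consider the subspace $\{(K^*v,\Sigma v):v\in\mathcal Y\}$ of $\mathcal X\oplus\mathcal Y$. Its orthogonal complement is $\{(x,w):Kx+\Sigma w=0\}$, to which $(u,0)$ is orthogonal. Hence $(u,0)$ lies in the closure of the subspace.

Since $\mathcal R(\Sigma)$ is dense, we can choose $w$ such that $y+\Sigma w$ lies in an open ball around $y_0$ on which $\|\hat x-\hat x(y_0)\|\le\epsilon$. For any $t>0$ there are $v_n\in\mathcal Q$ with $K^*v_n\to K^*w+tu$ and $\Sigma v_n\to\Sigma w$. Passing to the limit in (9) gives

$$0\le\langle K^*w+tu,\ \hat x(y_0)-\hat x(y)\rangle+\epsilon\|K^*w+tu\|.$$

Divide by $t$ and let $t\to\infty$ to obtain $\langle u,\hat x(y)-\hat x(y_0)\rangle\le\epsilon$. Taking the supremum over $u$ and the infimum over $\epsilon$ proves (3). $\square$

### A.6 Proof of Corollary 2

(i)⇒(ii). Choose an orthonormal basis $(\psi_j)$ of $\mathcal X$ inside $\mathcal V$, and write $K\psi_j=\Sigma v_j$. Take $\omega_j>0$ with $\sum_j\omega_j^2(1+\|v_j\|^2)<\infty$, and set $\Omega_0^{1/2}\psi_j=\omega_j\psi_j$. Then $K\Omega_0^{1/2}x=\Sigma\sum_j\omega_j\langle x,\psi_j\rangle v_j$, which is A.3.

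(ii)⇒(iii) and (iv). By Corollary 1(i), the Gaussian posterior mean is admissible and has a bounded linear version. Its range is dense because $H_\alpha^*$ is injective.

(iv)⇒(i). By Theorem 3, $\Pi\hat x$ is almost surely constant. It is continuous and $P^x$ has full support, so it is constant everywhere. Hence $\Pi=0$.

(iii)⇒(i). Let $\mu$ be the prior and let $u\perp\mathcal V$. By Theorem 3, $\mathbf E[\langle u,x\rangle\,|\,y]$ is almost surely equal to a constant $c$. For every $v\in\mathcal Y$,

$$0=\mathbf E\big[(\langle u,x\rangle-c)e^{i\langle v,y\rangle}\big]=e^{-\langle v,\Sigma v\rangle/2}\int(\langle u,x\rangle-c)\,e^{i\langle K^*v,x\rangle}\mu(dx).$$

Since $\mathcal R(K^*)$ is dense, the finite signed measure $(\langle u,x\rangle-c)\mu(dx)$ has zero Fourier transform. So $\mu$ is carried by $\{\langle u,x\rangle=c\}$, which forces $u=0$. $\square$

### A.7 Proof of Proposition 2

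Here $\mathcal V=\{x:Tx\in\mathcal R(\Sigma^{1/2})\}$. Let $(\psi_i)$ be an orthonormal basis of $\mathcal X$. For integers $i,k\ge1$, consider the set of $T$ for which $Tx=\Sigma^{1/2}w$ has a solution with $\|x\|\le k$, $\|w\|\le k$ and $|\langle x,\psi_i\rangle|\ge1/k$. This set is closed, by weak compactness of balls. The union over $i$ and $k$ is $\{T:\mathcal V\ne\{0\}\}$, so its complement is a $G_\delta$.

For density we use a standard construction of disjoint operator ranges; see Fillmore and Williams (1971). Split $(\varphi_j)$ into infinitely many infinite families. In the closed span of the $i$-th family choose a unit vector $u_i\notin\mathcal R(\Sigma^{1/2})$. Let $T_1\psi_i=u_i/i$. The projections onto these spans commute with $\Sigma$, so $T_1x\in\mathcal R(\Sigma^{1/2})$ only if $x=0$.

Finite-rank operators $T_0$ with range in $\mathcal R(\Sigma^{1/2})$ are dense among compact operators. For $\epsilon>0$, each operator $T_0+\epsilon T_1$ has $\mathcal V=\{0\}$. This proves density.

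Finally, $\mathcal V=\{0\}$ implies that $K$ is injective, and the last assertion follows from Theorem 3. $\square$

## B Proofs for Section 4

### B.1 Proof of Theorem 4

If $a+\beta\ge0$, then $\mathcal X_\beta(\Gamma)\subset\mathcal D(T)$, so all its sampling distributions are equivalent to $P^0$. An estimator at least as good as the constant $0$ has zero risk at $x=0$. It therefore vanishes almost surely under all these distributions, and the constant $0$ is admissible. The same argument applies on $\mathcal X$ when $a\ge0$.

Suppose that $a+\beta<0$, and put $\tau=\beta/|a|\in[0,1)$. By A.2′ and the min–max principle, $T^*T$ has a compact resolvent and its $i$-th eigenvalue is of order $i^{2|a|}$. Choose an integer $m$ with $2m|a|(1-\tau)>1$. Let $(g_j,e_j)$ be the eigenpair of index $j^m$. Then Assumption S holds, and $\sum_jg_j^{\tau-1}<\infty$.

The Heinz inequality (Engl *et al.*, 2000, Proposition 8.21) states that a bound $\|A_1x\|\le\|A_2x\|$ between positive self-adjoint operators is inherited by their powers of order $\tau\in[0,1]$. Applied to A.2′, it gives

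$$\|L^\beta x\|\le\underline m^{-\tau}\|(T^*T)^{\tau/2}x\|.$$

So the measure $\nu$ of Theorem 1, with $\bar x=0$, is a centered Gaussian measure on the Hilbert space $\mathcal D(L^\beta)$. It gives positive mass to the ball $\mathcal X_\beta(\Gamma)$. Theorem 1 and Remark 2.1 complete the proof of (ii). Taking $\beta=0$ shows that Assumption S holds whenever $a<0$, which completes (i).

For (iii), A.2′ gives $\|TL^{-2s}\|_{HS}^2\asymp\sum_jj^{-2a-4s}$. Apply Corollary 1(i). $\square$

## C Technical Lemmas

**Lemma 1.** *There is a constant $c>0$ with the following properties. Let $N\ge1$, $b\in\mathbb R^N$ and $B=\{\zeta:|\zeta-b|^2\le33N/32\}$.*

*(i) $\mathcal N(b,I)(B^c)\le e^{-cN}$. Also $\mathcal N(m,I/2)\{\zeta:|\zeta-b|\le\sqrt N/2\}\le e^{-cN}$ for every $m\in\mathbb R^N$.*

*(ii) If $E$ is a Borel set with $\mathcal N(b,2I)(E^c)\le\frac12e^{-5N}$, and $d=|\theta-b|/\sqrt N>1/4$, then*

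$$\mathcal N(\theta,I)(B)\le2e^{-cdN}\,\mathcal N(\theta,I)(E).$$

*Proof.* A chi-square variable $\chi$ with $N$ degrees of freedom and noncentrality $\lambda$ satisfies $\mathbf Ee^{-t\chi}=(1+2t)^{-N/2}e^{-t\lambda/(1+2t)}$ for $t>-1/2$. Chernoff's bound with small $|t|$ gives a universal $c_0>0$ for which (i) holds. It also gives $\mathcal N(\theta,I)(B)\le e^{-c_0N}$ when $d>1/4$, because the mean of $|\zeta-b|^2$ then exceeds $34N/32$.

If $|\theta'-b|\le3\sqrt N$, the density of $\mathcal N(\theta',I)$ with respect to $\mathcal N(b,2I)$ is at most $2^{N/2}e^{|\theta'-b|^2/2}\le e^{5N}$. Hence $\mathcal N(\theta',I)(E)\ge1/2$. This proves (ii) for $d\le3$, with any $c\le c_0/3$.

For $d>3$, take $\theta'$ on the segment from $b$ to $\theta$, at distance $3\sqrt N$ from $b$. With $\Phi$ the standard normal distribution function, the Neyman–Pearson lemma gives

$$\mathcal N(\theta,I)(E)\ge\Phi\big(-(d-3)\sqrt N\big).$$

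The set $B$ lies in a half-space at distance $(d-2)\sqrt N$ from $\theta$, so $\mathcal N(\theta,I)(B)\le\Phi(-(d-2)\sqrt N)$. For $s,t\ge0$ we have $\Phi(-s-t)\le e^{-st-t^2/2}\Phi(-s)$. The ratio of the two probabilities is therefore at most $e^{-(d-5/2)N}\le e^{-dN/6}$. Take $c=\min\{c_0/3,1/6\}$. $\square$

The next lemma is the usual step in the method of Blyth (1951).

**Lemma 2.** *Let $\pi$ be a finite measure on $\mathcal X$ with a finite second moment, marginal measure $M$ and posterior mean $\hat x_\pi$. If $r(\tilde x,\cdot)\le r(\hat x,\cdot)$ and $\int r(\hat x,x)\pi(dx)<\infty$, then*

$$\int\|\tilde x-\hat x\|^2dM\le4\int\|\hat x-\hat x_\pi\|^2dM .$$

*Proof.* The integrated risk of an estimator exceeds that of $\hat x_\pi$ by its squared $L^2(M)$ distance from $\hat x_\pi$. So $\tilde x$ is at least as close to $\hat x_\pi$ as $\hat x$ is. The triangle inequality gives the claim. $\square$

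The last lemma is a version of the principle of Karlin and Rubin (1956) that nonmonotone rules can be improved. It does not require domination.

**Lemma 3.** *Let $v\in\mathcal Y$. If $\hat x$ is admissible on $\Theta$, then*

$$\langle K^*v,\ \hat x(y+\Sigma v)-\hat x(y)\rangle\ge0$$

*holds $P^x$-almost surely for each $x\in\Theta$. If $\hat x$ is a posterior mean for a prior with a finite second moment, it holds almost surely under the marginal law.*

*Proof.* We may assume that $u=K^*v\ne0$. Put $h=\Sigma v$, $s=\langle v,h\rangle>0$ and $f=\langle u,\hat x\rangle$. Suppose that the conclusion fails. Then for some $\Delta>0$, $C<\infty$ and $c\in\mathbb R$, the set

$$B=\{y:\ f(y)-f(y+h)\ge2\Delta,\ \ |f(y)|+|f(y+h)|\le C,\ \ c\le\langle v,y\rangle<c+s\}$$

has positive probability under the law in question. The sets $B$ and $B+h$ are disjoint.

For $y\in B$, let $\bar f(y)=(f(y)+f(y+h))/2$ and define

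$$\eta(y)=-\epsilon,\qquad\eta(y+h)=\epsilon\exp\{\langle v,y\rangle+s/2-\bar f(y)\}.$$

Set $\eta=0$ elsewhere, and choose $\epsilon>0$ so that $|\eta|\le\Delta$. Let $\tilde x=\hat x+\eta u/\|u\|^2$.

Take any $x\in\mathcal X$ and write $\theta=\langle u,x\rangle$. The change in loss, multiplied by $\|u\|^2$, is at most $2\eta(f-\theta)+\Delta|\eta|$. We move the integral over $B+h$ back to $B$ by the Cameron–Martin formula

$$\mathbf E_xF(y)=\mathbf E_x\big[F(y+h)\,e^{\theta-\langle v,y\rangle-s/2}\big].$$

With $t=\theta-\bar f(y)$, the expected change in loss, multiplied by $\|u\|^2$, is at most

$$\epsilon\,\mathbf E_x1_B\big[(2t-\Delta)-e^t(2t+\Delta)\big]=-\epsilon\,\mathbf E_x1_B\big[2t(e^t-1)+\Delta(1+e^t)\big]\le-\epsilon\Delta\,P^x(B).$$

In the first case $\tilde x$ dominates $\hat x$ on $\Theta$. In the second it has a smaller Bayes risk. Both are contradictions. $\square$

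## References

Agapiou, S., Larsson, S. and Stuart, A.M. (2013), Posterior contraction rates for the Bayesian approach to linear ill-posed inverse problems, *Stochastic Processes and their Applications*, **123**, 3828–3860.

Berger, J. and Wolpert, R. (1983), Estimating the mean function of a Gaussian process and the Stein effect, *Journal of Multivariate Analysis*, **13**, 401–424.

Blyth, C.R. (1951), On minimax statistical decision procedures and their admissibility, *Annals of Mathematical Statistics*, **22**, 22–42.

Brown, L.D. (1971), Admissible estimators, recurrent diffusions, and insoluble boundary value problems, *Annals of Mathematical Statistics*, **42**, 855–903.

Brown, L.D. and Hwang, J.T. (1982), A unified admissibility proof, in *Statistical Decision Theory and Related Topics III*, Vol. 1, 205–230, Academic Press.

Cohen, A. (1966), All admissible linear estimates of the mean vector, *Annals of Mathematical Statistics*, **37**, 458–463.

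Douglas, R.G. (1966), On majorization, factorization, and range inclusion of operators on Hilbert space, *Proceedings of the American Mathematical Society*, **17**, 413–415.

Engl, H.W., Hanke, M. and Neubauer, A. (2000), *Regularization of Inverse Problems*, Kluwer.

Fillmore, P.A. and Williams, J.P. (1971), On operator ranges, *Advances in Mathematics*, **7**, 254–281.

Florens, J.-P. and Simoni, A. (2013), Regularizing priors for linear inverse problems, THEMA Working Paper 2013-32. Published in *Econometric Theory*, **32** (2016), 71–121.

Giordano, M. and Szabó, B. (2027), On adaptive posterior contraction rates in Bayesian nonlinear statistical inverse problems, arXiv:2612.42746.

Gugushvili, S., van der Vaart, A.W. and Yan, D. (2020), Bayesian linear inverse problems in regularity scales, *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, **56**, 2081–2107.

James, W. and Stein, C. (1961), Estimation with quadratic loss, *Proceedings of the Fourth Berkeley Symposium*, **1**, 361–379.

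Karlin, S. and Rubin, H. (1956), The theory of decision procedures for distributions with monotone likelihood ratio, *Annals of Mathematical Statistics*, **27**, 272–299.

Klebanov, I., Sprungk, B. and Sullivan, T.J. (2021), The linear conditional expectation in Hilbert space, *Bernoulli*, **27**, 2267–2299.

Knapik, B.T., van der Vaart, A.W. and van Zanten, J.H. (2011), Bayesian inverse problems with Gaussian priors, *Annals of Statistics*, **39**, 2626–2657.

LaGatta, T. (2013), Continuous disintegrations of Gaussian processes, *Theory of Probability and its Applications*, **57**, 151–162.

Lasanen, S. (2012), Posterior convergence for approximated unknowns in non-Gaussian statistical inverse problems, arXiv:1112.0906.

Latz, J. (2020), On the well-posedness of Bayesian inverse problems, *SIAM/ASA Journal on Uncertainty Quantification*, **8**, 451–482.

Le Cam, L. (1953), On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates, *University of California Publications in Statistics*, **1**, 277–330.

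Le Cam, L. (1955), An extension of Wald's theory of statistical decision functions, *Annals of Mathematical Statistics*, **26**, 69–81.

Mandelbaum, A. (1984a), Linear estimators and measurable linear transformations on a Hilbert space, *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, **65**, 385–397.

Mandelbaum, A. (1984b), All admissible linear estimators of the mean of a Gaussian distribution on a Hilbert space, *Annals of Statistics*, **12**, 1448–1466.

Privault, N. and Réveillac, A. (2008), Stein estimation for the drift of Gaussian processes using the Malliavin calculus, *Annals of Statistics*, **36**, 2531–2550.

Shinozaki, N. (1975), *A Study of Generalized Inverse of Matrix and Estimation with Quadratic Loss*, Ph.D. thesis, Keio University.

Tappe, S. (2023), Linear estimators for Gaussian random variables in Hilbert spaces, arXiv:2305.11083.

Wald, A. (1950), *Statistical Decision Functions*, Wiley.
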